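# A Short Proof that Analog Neural Nets of Constant Depth Compute Only Functions in $TC^0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given for the following theorem of Maass: on boolean inputs, a high order neural net of constant depth and polynomial size, with piecewise polynomial activation functions and unrestricted real parameters, is no more powerful than a threshold circuit of constant depth and polynomial size with weights from $\{-1,0,1\}$. We observe that every comparison made inside such a net is a polynomial threshold function, of bounded degree, of the input bits and the outcomes of earlier comparisons. This reduces the theorem to the case of a single threshold gate, which we settle by rounding and the pigeonhole principle. The proof is self-contained. It needs no normal form for nets, no linear programming, and no circuits for binary arithmetic.

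**Keywords:** Analog neural nets, threshold circuits, real weights, polynomial threshold functions

## 1 Introduction

We consider feedforward neural nets in which each gate evaluates a polynomial of bounded degree in the outputs of its predecessors and applies a piecewise polynomial activation function to the result. All coefficients and thresholds are arbitrary reals. The net receives bits as input, and it produces a bit by comparing the output of its last gate with a threshold. No gap between accepted and rejected inputs is assumed.

The classical special case is that of *threshold gates*, which apply to a weighted sum the heaviside function

$$\mathcal H(y)=\begin{cases}1, & \text{if } y\ge 0\\ 0, & \text{if } y<0.\end{cases}$$

Here every edge carries a bit, so the gates can be treated one at a time. The weights of a gate with $m$ inputs can be replaced by integers of $O(m\log m)$ bits [Mu], and such integers can be added in constant depth with small weights [CSV]. In fact a threshold gate can be simulated with polynomial size and polynomial weights in depth 3 [SB], and even in depth 2 ([GHR], [GK]; see [H], [AM] for simplifications).

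In an analog net the edges carry real numbers. If the weights are polynomially bounded, the activation functions are Lipschitz, and there is an inverse polynomial gap at the output, then these numbers can be rounded ([MSS]; see also [G]). Without such assumptions a rounding error at one gate may be amplified arbitrarily at the next. Maass proved nevertheless that all nets of the type described above with constant depth and polynomial size compute only functions in $TC^0$. This is the main result of [M] (Theorem 3.1 there), and it is the subject of the present paper.

The proof in [M] first brings the net into a normal form. It then describes the computations of the whole net by one system of linear inequalities, with a new variable for each product of parameters, and takes a solution of small bit-length. As this solution need not respect the products, a second net is built that works with such "nonstandard" values, and its correctness is shown by induction. Finally the arithmetic of the second net is implemented by threshold circuits. We are not aware of another proof of the full theorem. The related simulation of ReLU nets in [VS] also shortens the weights and then uses circuits for addition and multiplication. A recent account of simulations of analog nets can be found in [LRWW].

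Our proof proceeds in the opposite order. We first make all *signals* boolean and leave the weights real. For this it suffices to record on which side of each threshold the input of each gate lies. Every real number that occurs in the net is a polynomial of bounded degree in these bits and the input bits. Hence the net is equivalent to a threshold circuit with real weights, and its gates can again be treated one at a time. No relation between the weights of different gates has to be preserved.

Comparison bits and their conjunctions already occur in the second net of [M] (Definition 3.6 there), where they select formal terms. The representation of a polynomial threshold function as a threshold of conjunctions is classical [MP]. Our point is that these two devices suffice, so that the normal form, the system of inequalities and the nonstandard products can all be dropped.

In section 2 we give a direct argument for a single threshold gate, which also removes the need for a bound on the bit-length of weights and for arithmetic circuits. In section 3 we prove the theorem of Maass. None of the cited results is used in the proofs.

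**Definition 1.1** *A network architecture $\mathcal N$ of order $r$ is a finite acyclic directed graph with sources $x_1,\dots,x_n$ and a single sink $g_{out}$. The nodes other than the sources are called gates. Each gate $g$ carries an activation function $\gamma^g:\mathbf R\to\mathbf R$ and a polynomial $Q^g$ of degree $\le r$ with one variable for each predecessor of $g$. The programmable parameters of $\mathcal N$ are the coefficients of the $Q^g$ and an outer threshold $T_{out}$.*

*Let $\underline\alpha$ assign reals to these parameters, and let $\underline x$ be an input. The source $x_i$ outputs the $i$-th component of $\underline x$. A gate $g$ whose predecessors output $y_1,\dots,y_m$ has input $I^g:=Q^g(y_1,\dots,y_m)$ and output $O^g:=\gamma^g(I^g)$. The net computes*

$$\mathcal N^{\underline\alpha}(\underline x):=\mathcal H(O^{g_{out}}-T_{out}).$$

*The depth of a node is the length of a longest path that ends in it. The depth of $\mathcal N$ is that of $g_{out}$.*

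**Definition 1.2** *A function $\gamma:\mathbf R\to\mathbf R$ is piecewise polynomial of degree $\le r$, with thresholds $t_1<\dots<t_k$, if there are real polynomials $P_0,\dots,P_k$ of degree $\le r$ such that $\gamma(y)=P_j(y)$ for $t_j\le y<t_{j+1}$ (where $t_0:=-\infty$ and $t_{k+1}:=\infty$). Equivalently,*

$$\gamma(y)=P_0(y)+\sum_{j=1}^{k}\big(P_j(y)-P_{j-1}(y)\big)\,\mathcal H(y-t_j).\tag{1}$$

**Definition 1.3** *A threshold circuit is an acyclic circuit with boolean inputs whose gates compute functions $\mathcal H(a_0+\sum_i a_iy_i)$, with weights $a_i$ ($i\ge1$) and bias $a_0$. The nonuniform class $TC^0$ consists of the sequences of boolean functions that have threshold circuits of constant depth and polynomial size with weights and biases from $\{-1,0,1\}$.*

*The VC-dimension of an architecture $\mathcal N$ over $\{0,1\}^n$ is the largest size of a set $X\subseteq\{0,1\}^n$ such that every function $X\to\{0,1\}$ is the restriction of some $\mathcal N^{\underline\alpha}$.*

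## 2 Simulation of a Threshold Gate with Real Weights

**Theorem 2.1** *Let $m\ge2$, and let $F(\underline z)=\sum_{i=1}^m w_iz_i$ with arbitrary reals $w_i$. Then the function $\mathcal H(F(\underline z))$ on $\{0,1\}^m$ is computed by a threshold circuit of depth $\le3$ with $O(m^3\log m)$ gates, whose weights and biases are integers of absolute value $\le10m^2$. The implied constant is absolute.*

**Remark 2.2** Apart from the particular bounds this is the result of [SB] quoted above, and a reader who accepts it may go directly to section 3. The idea of rounding the weights at many scales and reducing them modulo small numbers comes from [GHR], [GK], [H]. Those constructions start from integer weights of bounded length and use many primes. We choose the scales according to the values of $F$, which lets us work with the given real weights and a single modulus.

Lemma 2.3 is essentially a lemma of Goemans (see [R], [GGJ]). We prove it by counting distinct subset sums, as in the lower bound for coin weighing (see [ER]).

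**Proof of Theorem 2.1:** If an upper bound for $|F(\underline z)|$ is known, a computation with small integers will either find the sign of $F(\underline z)$ or halve the bound. We first show that only a few bounds have to be considered.

With $\underline z$ ranging over $\{0,1\}^m$, set $\lambda_1:=\max|F(\underline z)|$, and as long as $\lambda_k>0$ set

$$\lambda_{k+1}:=\max\big\{\,|F(\underline z)| \;:\; |F(\underline z)|\le\lambda_k/2\,\big\}.$$

Since $F$ takes finitely many values on $\{0,1\}^m$ and $F(\underline 0)=0$, these maxima exist and we arrive at $\lambda_{K+1}=0$ for some $K$. If $K=0$, the function to be computed is the constant $\mathcal H(0)$. So assume $K\ge1$.

**Lemma 2.3** $K=O(m\log m)$.

**Proof:** For $k=1,\dots,K$ choose $\underline z^{(k)}\in\{0,1\}^m$ with $|F(\underline z^{(k)})|=\lambda_k$. For $A\subseteq\{1,\dots,K\}$ let $\underline z_A:=\sum_{k\in A}\underline z^{(k)}\in\{0,\dots,K\}^m$. If $A\ne B$ and $k$ is the least index that lies in exactly one of the two sets, then

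$$|F(\underline z_A)-F(\underline z_B)|\;\ge\;\lambda_k-(\lambda_{k+1}+\dots+\lambda_K)\;>\;0,$$

because $F$ is linear and $\lambda_{j+1}\le\lambda_j/2$ for all $j$. Thus the vectors $\underline z_A$ are distinct. Hence $2^K\le(K+1)^m$, which gives the claim. ∎

For $k=1,\dots,K$ we round the weights at scale $\lambda_k$ and reduce them modulo $10m+1$:

$$u_{k,i}:=\lfloor 4m\,w_i/\lambda_k\rfloor,\qquad L_k(\underline z):=\sum_{i=1}^m\big(u_{k,i}\bmod(10m+1)\big)\,z_i .$$

The coefficients of $L_k$ lie in $\{0,\dots,10m\}$, so its values lie in $\{0,\dots,10m^2\}$. For an integer $a$ let $\rho(a)$ be its residue modulo $10m+1$ in $\{-5m,\dots,5m\}$, and set

$$\sigma(a):=\begin{cases}\operatorname{sgn}\rho(a), & \text{if } |\rho(a)|>m\\ 0, & \text{otherwise.}\end{cases}$$

We write $\sigma_k$ for $\sigma(L_k(\underline z))$.

**Lemma 2.4** *Let $1\le k\le K$, and let $\underline z\in\{0,1\}^m$ satisfy $|F(\underline z)|\le\lambda_k$. If $\sigma_k\neq0$, then $\operatorname{sgn}F(\underline z)=\sigma_k$. If $\sigma_k=0$, then $|F(\underline z)|\le\lambda_{k+1}$.*

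**Proof:** The integer $U:=\sum_i u_{k,i}z_i$ satisfies

$$|\,U-4m\,F(\underline z)/\lambda_k\,|\le m.\tag{2}$$

Hence $|U|\le5m$. Since $U\equiv L_k(\underline z)$ modulo $10m+1$, we get $U=\rho(L_k(\underline z))$. If $|U|>m$, then by (2) the number $F(\underline z)$ is nonzero and has the sign of $U$. If $|U|\le m$, then (2) gives $|F(\underline z)|\le\lambda_k/2$, and so $|F(\underline z)|\le\lambda_{k+1}$ by the definition of $\lambda_{k+1}$. ∎

Every $\underline z$ satisfies $|F(\underline z)|\le\lambda_1$. Apply Lemma 2.4 for $k=1,2,\dots$ until a nonzero $\sigma_k$ appears. If none appears, then $|F(\underline z)|\le\lambda_{K+1}=0$. Otherwise the first nonzero $\sigma_k$ is the sign of $F(\underline z)$. The bit

$$E_k:=\mathcal H\Big(-1-\sigma_k-\sum_{j<k}|\sigma_j|\Big)$$

equals 1 exactly if $\sigma_1=\dots=\sigma_{k-1}=0$ and $\sigma_k=-1$. Therefore

$$\mathcal H(F(\underline z))=\mathcal H(-E_1-\dots-E_K).\tag{3}$$

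The first layer of the circuit consists of the gates $\mathcal H(L_k(\underline z)-a)$ for $1\le k\le K$ and $1\le a\le10m^2$. Both for $\varphi=\sigma$ and for $\varphi=|\sigma|$ we have $\varphi(0)=0$, and hence

$$\varphi(L_k(\underline z))=\sum_{a=1}^{10m^2}\big(\varphi(a)-\varphi(a-1)\big)\,\mathcal H(L_k(\underline z)-a).$$

So each $E_k$ is a single threshold gate over the first layer, with integer weights of absolute value $\le2$ and bias $-1$. The gate (3) forms the third layer. Altogether there are $10m^2K+K+1=O(m^3\log m)$ gates. ∎

## 3 Simulation of Neural Nets with Piecewise Polynomial Activation Functions

**Theorem 3.1** (Maass [M]) *Let $d,r\ge1$ be constants. For each $n\ge1$ let $\mathcal N_n$ be a network architecture of order $r$ and depth $\le d$, with $n$ inputs and $s=O(n^{O(1)})$ gates. Assume that each activation function is piecewise polynomial of degree $\le r$ with at most $p=O(n^{O(1)})$ thresholds. These thresholds and the coefficients of the pieces may be arbitrary reals.*

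*Then there are architectures $\tilde{\mathcal N}_n$ of order 1 and depth $4d+5$, with $n$ inputs, with $O(n^{O(1)})$ gates and programmable parameters, and with the activation function $\mathcal H$ at every gate, that have the following property. For every assignment $\underline\alpha$ of reals to the programmable parameters of $\mathcal N_n$ there is an assignment $\underline{\tilde\alpha}$ of values from $\{-1,0,1\}$ to those of $\tilde{\mathcal N}_n$ such that*

$$\mathcal N_n^{\underline\alpha}(\underline x)=\tilde{\mathcal N}_n^{\underline{\tilde\alpha}}(\underline x)\qquad\text{for all }\underline x\in\{0,1\}^n.$$

*Consequently, for any real parameters the nets $\mathcal N_n$ compute a sequence of boolean functions in $TC^0$, and the VC-dimension of $\mathcal N_n$ over $\{0,1\}^n$ is $O(n^{O(1)})$.*

**Remark 3.2** The architecture $\tilde{\mathcal N}_n$ will depend only on $n,s,p,d,r$. Its depth does not depend on $r$. That the order is bounded is a standing assumption of [M]. It cannot be omitted, since a single gate of order $n$ can compute every boolean function of $n$ variables.

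**Proof of Theorem 3.1:** Fix $n$ and $\underline\alpha$. We call the following boolean functions of $\underline x\in\{0,1\}^n$ the *bits* of the net, and we give each of them a *level*:

- the input bits $x_1,\dots,x_n$ have level 0;
- for each gate $g$ and each threshold $t^g_j$ of $\gamma^g$, the comparison bit $b^g_j:=\mathcal H(I^g-t_j^g)$ has the depth of $g$ as its level;
- the output bit $\mathcal H(O^{g_{out}}-T_{out})$ has level $d+1$.

Set $D_l:=(r^2+1)^l$ and $D:=D_d$. The following lemma is the only place where analog values have to be considered.

**Lemma 3.3** *For each bit $b$ of level $l\ge1$ there is a real polynomial $R$ of degree $\le D$ in the bits of level $<l$ such that $b=\mathcal H(R)$ for all $\underline x\in\{0,1\}^n$. The coefficients of $R$ do not depend on $\underline x$.*

**Proof:** We show by induction on $l$ that the output of a node of depth $l$ is a fixed real polynomial of degree $\le D_l$ in the bits of level $\le l$. This is clear for $l=0$.

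Let $g$ be a gate of depth $l\ge1$. Substituting the polynomials for its predecessors into $Q^g$, we see that $I^g$ is a polynomial of degree $\le rD_{l-1}$ in the bits of level $<l$. If $P_0,\dots,P_k$ are the pieces of $\gamma^g$, then by (1)

$$O^g=P_0(I^g)+\sum_{j=1}^k\big(P_j(I^g)-P_{j-1}(I^g)\big)\,b_j^g .$$

This is a polynomial of degree $\le r^2D_{l-1}+1\le D_l$ in the bits of level $\le l$, which completes the induction.

Now take $R:=I^g-t^g_j$ for the bit $b^g_j$, and $R:=O^{g_{out}}-T_{out}$ for the output bit. ∎

We next turn each equation $b=\mathcal H(R)$ into a circuit. Write $R=\sum_{i=1}^m w_iz_i$, where $z_1,\dots,z_m$ are all products of at most $D$ distinct bits of lower level than $b$, including the empty product. This is possible because every bit equals its own square. There are at most $n+sp$ bits of level $\le d$, so

$$2\le m\le M:=(n+sp+1)^D=O(n^{O(1)}).$$

A product of bits $b_1,\dots,b_q$ is computed by the single gate $\mathcal H(b_1+\dots+b_q-q)$, also for $q=0$. Theorem 2.1 computes $b$ from $z_1,\dots,z_m$ in three further layers. Thus each level of bits costs four layers.

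Doing this for all of the at most $sp+1$ bits of positive level, we obtain a threshold circuit $C$ that computes $\mathcal N_n^{\underline\alpha}$ on $\{0,1\}^n$. Its gates lie in layers $1,\dots,4d+4$, and the last layer contains just the output gate. It has at most $S=O((sp+1)M^3\log M)$ gates, and its weights and biases are integers of absolute value at most $W:=10M^2$. The bounds $S$ and $W$ are polynomial in $n$ and independent of $\underline\alpha$.

It remains to fit all such circuits $C$ into one architecture with parameters from $\{-1,0,1\}$. Let $\tilde{\mathcal N}_n$ consist of the $n$ inputs, followed by $4d+4$ layers of $W(n+1+S)$ heaviside gates each, followed by one heaviside output gate. Every gate receives an edge from every input and from every gate in an earlier layer. Given $C$, we program $\tilde{\mathcal N}_n$ by the usual duplication of gates:

- Layer 1 computes $W$ copies of each input $x_i=\mathcal H(x_i-1)$ and $W$ copies of the constant $1=\mathcal H(0)$.
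- Each gate in layer $l\le4d+3$ of $C$ gets $W$ copies in layer $l+1$. The output gate of $C$ gets one copy, namely the output gate of $\tilde{\mathcal N}_n$.
- If a gate of $C$ reads a node $v$ with weight $a$, then each copy of that gate reads $|a|$ different copies of $v$, each with weight $\operatorname{sgn}a$. A bias is treated as a weight on the constant 1.
- All remaining weights and biases are 0, and the outer threshold is 1.

By induction on the layers, every copy computes the same bit as its original. Hence this assignment $\underline{\tilde\alpha}$ has the required property, and membership in $TC^0$ follows.

Finally, let $w=O(n^{O(1)})$ be the number of programmable parameters of $\tilde{\mathcal N}_n$. As $\underline\alpha$ varies, $\mathcal N_n^{\underline\alpha}$ runs through at most $3^w$ functions on $\{0,1\}^n$. So the VC-dimension of $\mathcal N_n$ over $\{0,1\}^n$ is at most $w\log_23$. ∎
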